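# Regularizers, Helly Number, and a Class with No Optimal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet, Hanneke, Moran and Zhivotovskiy (2020) proved that if a class has bounded dual Helly number, then a carefully chosen empirical risk minimizer (ERM) attains the optimal PAC sample complexity, although an arbitrary ERM may lose a factor $\log\frac1\varepsilon$. Their rule for choosing among consistent concepts is a recursive computation on the sample. The usual way to make this choice is to fix a regularizer or a prior in advance. We ask whether some regularizer or prior is always as good.

The answer is no. For every $d$ we construct a class of VC dimension $\Theta(d)$ whose dual Helly number is bounded by an absolute constant, so that some ERM learns it from $\Theta(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta)$ examples. For small $\varepsilon$, the best regularizer and the best prior on this class need
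$$\Theta\Big(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta\Big)$$
examples, as many as the worst ERM. The lower bound covers structural risk minimization, Gibbs sampling at any temperature, and the Bayes majority vote.

We also show that a regularizer gives the optimal dependence on $\varepsilon$ exactly when its sublevel sets have bounded hollow star numbers. Such a regularizer exists whenever the dual Helly number and the Littlestone dimension are both finite.

## 1 Introduction

In realizable PAC learning many concepts usually fit the sample, and it matters which one the learner returns. Every ERM for a class of VC dimension $d$ succeeds with $O(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta)$ examples (Vapnik and Chervonenkis, 1974; Blumer et al., 1989), and some ERMs need this many (Auer and Ortner, 2007). The factor $\log\frac1\varepsilon$ disappears if one takes a majority vote of ERMs trained on different subsamples (Hanneke, 2016; Larsen, 2023; Rawal and Zhivotovskiy, 2026). Bousquet et al. (2020) determined when it can be removed by a learner that outputs a member of the class. For closed classes this is possible exactly when the *dual Helly number* is finite, and the learner can then be taken to be an ERM.

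For some classes the good ERM is very simple. The Closure algorithm for intersection-closed classes prefers smaller concepts to larger ones, and this preference is fixed before any data arrive. The general learner of Bousquet et al. calls itself on overlapping subsamples and projects the resulting vote back into the class. This suggests the following question.

> If a class has an optimal ERM, does it have an optimal regularizer, or an optimal prior?

We give a negative answer, with the largest separation that the classical ERM bound permits. We also describe which regularizers are optimal, and show that the answer becomes positive, as far as the dependence on $\varepsilon$ is concerned, for closed classes of finite Littlestone dimension. Figure 1 summarizes the results.

| Learner | Sample complexity | Source |
|---|---|---|
| Any ERM | $O(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta)$ | Vapnik and Chervonenkis (1974) |
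| Best ERM, $\mathrm k_w=O(1)$ | $\Theta(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta)$ | Bousquet et al. (2020) |
| Best regularizer | $O(\frac{\mathrm k_w\,\mathrm{Ldim}}\varepsilon+\frac1\varepsilon\log\frac1\delta)$ | Theorem 7 |
| Best regularizer or prior, for some class with $\mathrm k_w=O(1)$ | $\Theta(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta)$ | Theorem 9, Corollary 10 |

*Figure 1. Here $\mathrm k_w$ is the dual Helly number and $\mathrm{Ldim}$ is the Littlestone dimension. Parameter ranges are given in the statements.*

**Notation.** A class $\mathbb C$ is a set of functions $\mathcal X\to\{-1,1\}$. For a set $S$ of labeled examples, $\mathbb C[S]$ is the set of concepts consistent with $S$, and $S$ is *realizable* if $\mathbb C[S]\ne\emptyset$. The learner receives $n$ independent points from a distribution $\mathcal P$, labeled by a target $f^\star\in\mathbb C$. The error of $h$ is $\mathrm{er}(h)=\mathcal P(h\ne f^\star)$. In the general upper bounds we make the usual measurability assumptions.

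A *regularizer* is a linear order $\prec$ on $\mathbb C$ such that $\mathbb C[S]$ has a least element for every finite realizable $S$. We call this element $\mathrm{ERM}_\prec(S)$. A real penalty that attains its minima, together with a fixed rule for ties, defines such an order. A *prior* is a probability measure $\pi$ on $\mathbb C$ with $\pi(\mathbb C[S])>0$ for every finite realizable $S$.

**Definition 1 (Regularized learner).** A *regularized learner* fixes a regularizer or a prior, which may depend on $n$, $\varepsilon$ and $\delta$ but not on the data. Given a sample $S$, it first assigns labels to the points of $S$ so as to obtain a realizable sample $S'$. This step may depend on $S$ in any way, and may be randomized. The learner then outputs one of the following:

- (a) the concept $\mathrm{ERM}_\prec(S')$;
- (b) a concept drawn from $\pi(\,\cdot\mid\mathbb C[S'])$;
- (c) the pointwise majority vote under $\pi(\,\cdot\mid\mathbb C[S'])$.

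With $S'=S$, these are regularized ERM, the Gibbs algorithm and the Bayes algorithm (Haussler, Kearns and Schapire, 1994). The relabeling step allows training errors. For example, a minimizer of training error plus penalty has the least penalty among concepts making the same predictions on the sample, so structural risk minimization has type (a). Likewise, sampling with density proportional to $e^{-\beta\cdot\#\text{mistakes}}$ relative to $\pi$ has type (b), for every $\beta$.

Let $\mathcal M_{\rm reg}(\varepsilon,\delta)$ be the least $n$ for which some regularized learner has $\Pr(\mathrm{er}(\hat h)\le\varepsilon)\ge1-\delta$ for all $\mathcal P$ and $f^\star$. Define $\mathcal M_{\rm prop}$ in the same way for learners with output in $\mathbb C$, and $\mathcal M_\prec$ for the single learner $\mathrm{ERM}_\prec$.

Limits of regularization are known in multiclass learning (Asilis et al., 2024), where some learnable classes have no proper learner at all (Daniely and Shalev-Shwartz, 2014). In our example the labels are binary and an optimal ERM exists, so the obstacle lies only in fixing the preference in advance.

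Compression by a fixed order on hypotheses was studied by Darnstädt et al. (2016). The closest negative results that we know bound the size or the form of a compression scheme. Chalopin et al. (2022) exhibit a maximum class with no corner peeling. The preprint [A] gives quadratic lower bounds for stable compression. The preprint [B] gives a class with a proper stable scheme of size two for which choosing the first available message in a fixed order requires size three. None of these results rules out a regularizer with sample complexity linear in $1/\varepsilon$.

**Structure of the paper and main contributions**

- Section 2 defines the Helly number $\mathrm k_\prec$ of a regularizer.
- Section 3 bounds $\mathcal M_\prec$ in terms of $\mathrm k_\prec$, and constructs a good regularizer when the Littlestone dimension is finite.
- Section 4 shows that $\mathrm k_\prec=\infty$ forces the logarithmic factor, and states the main result.
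- Section 5 constructs the class used in the main result. Proofs are in the appendices.

## 2 The Helly number of a regularizer

We use two parameters from Bousquet et al. (2020). The *dual Helly number* $\mathrm k_w(\mathbb C)$ is the least $k$ such that every unrealizable set of examples, finite or not, has an unrealizable subset of size at most $k$. A *hollow star* is a finite unrealizable set whose proper subsets are all realizable. The *hollow star number* $\mathrm k_o(\mathbb C)$ is the supremum of the sizes of hollow stars. A class is *closed* if every unrealizable set has a finite unrealizable subset, and in that case $\mathrm k_o=\mathrm k_w$.

These parameters can grow when concepts are deleted from a class. This matters for regularization, because $\mathrm{ERM}_\prec$ is a proper learner for every sublevel set
$$\mathbb C_{\prec h}=\{g\in\mathbb C: g\prec h\}$$
at once: if the target lies in this set, so does the output.

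**Definition 2.** The *Helly number of a regularizer* is $\mathrm k_\prec=\sup_{h\in\mathbb C}\mathrm k_o(\mathbb C_{\prec h})$.

### 2.1 Some examples

**Example 3.** Let $\mathbb C$ consist of the singletons of $\mathbb N$, in their natural order, and the all-negative concept. If the all-negative concept is placed first, then $\mathrm k_\prec=2$. If it is placed last, then $\mathrm k_\prec=\infty$.

**Example 4.** Let $\mathbb C$ be intersection-closed with VC dimension $d$, and let $\prec$ extend inclusion. Then $\mathrm{ERM}_\prec$ is the Closure algorithm. Every sublevel set is intersection-closed, so $\mathrm k_\prec\le d+1$ by the bound of Bousquet et al. for such classes.

**Example 5.** A corner peeling of a finite extremal class is an order whose initial segments are all extremal (Chalopin et al., 2022). The bound of Bousquet et al. for extremal classes gives $\mathrm k_\prec\le d+1$. Simple Euclidean hyperplane arrangements have such orders, obtained by sweeping (Rubinstein and Rubinstein, 2012).

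## 3 Upper bounds

The first bound is a short consequence of the stable compression theorem of Bousquet et al.

**Theorem 6.** *If $\mathrm k_\prec<\infty$, then*
$$\mathcal M_\prec(\varepsilon,\delta)=O\Big(\frac{\mathrm k_\prec}\varepsilon+\frac1\varepsilon\log\frac1\delta\Big).$$

The next result supplies a regularizer to which this bound applies. It orders the concepts lexicographically, following the predictions of Littlestone's (1988) Standard Optimal Algorithm.

**Theorem 7.** *If $\mathrm k_w(\mathbb C)$ and $\mathrm{Ldim}(\mathbb C)$ are finite, then $\mathbb C$ has a regularizer with $\mathrm k_\prec\le\mathrm k_w(\mathbb C)\cdot\mathrm{Ldim}(\mathbb C)$.*

Both proofs are in Appendix A. Bousquet et al. show that $\mathrm k_o=\infty$ rules out proper learning with $O(1/\varepsilon)$ examples at a small fixed $\delta$. Hence a closed class of finite Littlestone dimension has a regularizer with the optimal dependence on $\varepsilon$ if and only if it has a proper learner with that dependence.

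## 4 Lower bounds

The condition in Theorem 6 is necessary.

**Theorem 8.** *If $\mathrm k_\prec=\infty$, then $\mathcal M_\prec(\varepsilon,\delta)\ne o(\frac1\varepsilon\log\frac1\varepsilon)$ for every fixed $\delta<1/2$.*

For regularized ERM, our question therefore asks whether a class can be built up one concept at a time while its hollow star number stays bounded. The main theorem shows that this can be impossible, and that neither priors nor training errors help.

**Theorem 9.** *For every $d\ge1$ there is a countable class $\mathbb C$ on a countable domain, with VC dimension between $d$ and $17d$ and with $\mathrm k_w(\mathbb C)<2^{34}$, that has the following property. For every $n\ge10^4d^3$ and every regularized learner, there are $\mathcal P$ and $f^\star\in\mathbb C$ such that*
$$\Pr\Big(\mathrm{er}(\hat h)>\frac{d}{40n}\ln\frac nd\Big)\ge\frac19 .$$

**Corollary 10.** *There is an absolute constant $c>0$ such that, for this class and all $\varepsilon\le c/d^2$ and $\delta\le1/100$,*
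$$\mathcal M_{\rm prop}(\varepsilon,\delta)=\Theta\Big(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\Big),\qquad 
\mathcal M_{\rm reg}(\varepsilon,\delta)=\Theta\Big(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta\Big).$$
*The implied constants are absolute, and the first rate is attained by an ERM.*

The proofs are in Appendix C. We have not tried to optimize the constants.

The idea comes from Example 3. Call the singletons *petals* and the all-negative concept the *core*. If the prior favors the petals, the learner keeps choosing petals until the sample has eliminated all of them, and this is a coupon collector's problem. For one such configuration, the remedy is to favor the core. We place many configurations on a common set of concepts, so that a concept can be in the core of some and in a petal of others. A counting argument shows that every prior favors the petals in at least one of them.

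The difficulty is to keep the Helly number bounded. Suppose that an example which eliminates a petal had no effect outside its own configuration. A sample could then eliminate the concepts of a core by using their roles as petals elsewhere, which would create large hollow stars. Adding new concepts to fill these stars would give the prior something safe to favor. We therefore extend the labels outside each configuration by a rule under which every large star is already filled by an existing concept.

**Remark 11.** Say that a deterministic ERM *prefers* $g$ to $h\neq g$ if it outputs $g$ on some sample consistent with both. If this relation is acyclic, it extends to a regularizer that reproduces the learner. Thus every optimal deterministic ERM for our class has cyclic preferences.

## 5 The construction

Let $\Sigma=\{-2,-1,1,2\}$, an alphabet with two letters of each sign. For words $u,z$ over $\Sigma$ with $|u|\le|z|$, define
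$$T(u,z)=\begin{cases}0&\text{if $z$ begins with $u$},\\ \operatorname{sign}(u_i)&\text{if $i$ is the first position with $u_i\ne z_i$}.\end{cases}$$

**Templates.** Fix $r\ge1$ and put $s=2r+1$. Write $[v]$ for the set of words of $\Sigma^s$ that begin with $v$. A *template* consists of a word $b=b_1\cdots b_r$ and words $c_1,\dots,c_r\in\Sigma^s$. We require that $c_j$ begin with $b_{<j}=b_1\cdots b_{j-1}$, followed by a letter whose sign is opposite to that of $b_j$. Let $a_j\ne b_j$ be the letter with the same sign as $b_j$. The petals and the core of the template are the pairwise disjoint sets
$$A_j=[b_{<j}\,a_j]\quad(1\le j\le r),\qquad B=\{c_1,\dots,c_r\}.$$
Their union is denoted by $A_0$.

**Gadgets.** Let $\Omega=\Sigma^\ell$ with $\ell>s$. An *embedding* is a map $\iota$ from words of length at most $s$ to words of length at most $\ell$ with two properties:

- $\iota(ve)$ begins with $\iota(v)e$ whenever $|v|<s$ and $e\in\Sigma$;
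- $\iota(v)$ has length $\ell$ and ends with the letter $1$ whenever $|v|=s$.

A *gadget* is a template together with an embedding. We use the same names $A_0,\dots,A_r,B$ for the images of these sets in $\Omega$.

**Basic classes.** Let $V=\Omega^m$. We read $z=(z^1,\dots,z^m)\in V$ as a word in two ways:
$$\overrightarrow z=z^1z^2\cdots z^m,\qquad \overleftarrow z=z^mz^{m-1}\cdots z^1 .$$
The order of letters inside each coordinate is the same in both readings.

A *line* $L\subseteq V$ is obtained by fixing all coordinates but one, say the $i$th, and we identify $L$ with $\Omega$ through that coordinate. The fixed coordinates form the words $p_L=z^1\cdots z^{i-1}$ and $q_L=z^m\cdots z^{i+1}$. Thus $z\in L$ exactly when $T(p_L,\overrightarrow z)=T(q_L,\overleftarrow z)=0$.

Place one gadget on each line $L$, and denote its sets by $A_j^L,B^L\subseteq L$. The resulting *basic class* has a point $(L,j)$ for each line $L$ and each $j\in\{0,\dots,r\}$. It has a concept $h_z$ for each $z\in V$, defined by
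$$h_z(L,j)=\begin{cases}
T(p_L,\overrightarrow z)&\text{if this is nonzero},\\
T(q_L,\overleftarrow z)&\text{otherwise, if this is nonzero},\\
+1&\text{if } z\in A_j^L,\\
-1&\text{if } z\in L\setminus A_j^L .
\end{cases}\tag{1}$$
If $z\notin L$, then $h_z(L,j)$ does not depend on $j$. Consequently,
$$h_z(L,0)=+1\ \text{ and }\ h_z(L,j)=-1\text{ for some }j\ge1\quad\Longrightarrow\quad z\in A_0^L.\tag{2}$$

The use of two opposite readings is inspired by the van der Corput set and by Horton's (1983) point sets with no large empty polygon. The first two lemmas hold for every choice of the parameters and the gadgets.

**Lemma 12.** *Every basic class has VC dimension at most $17$.*

**Lemma 13.** *Every basic class has dual Helly number less than $2^{34}$.*

The third lemma chooses the gadgets. For a weight function $\pi$ on $V_1\times\dots\times V_d$ and a set $U\subseteq V_i$, let $\pi(U,z_{-i})$ be the total weight of the points whose $i$th component lies in $U$ and whose other components equal $z_{-i}$.

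**Lemma 14.** *For all $r,d\ge1$ there are basic classes with parameter $r$, indexed by sets $V_1,\dots,V_d$, with the following property. For every $\pi:V_1\times\dots\times V_d\to(0,\infty)$ there are lines $L_i\subseteq V_i$ such that*
$$16\,\pi(B^{L_i},z_{-i})\le\pi(A_j^{L_i},z_{-i})\qquad\text{for all } 1\le i\le d,\quad 1\le j\le r,\quad z_{-i}\in\prod_{l\ne i}A_0^{L_l}.\tag{3}$$

The proof assigns gadgets to lines at random. This adapts the method by which Nešetřil and Rödl (1978) proved the ordering property of graphs, with a count of sign patterns replacing their count of orders. The induction on $d$ is the usual product Ramsey argument. All three lemmas are proved in Appendix B.

## 6 Remaining gaps and open questions

Independence from the data is essential in Theorem 9. If the order may depend on the unlabeled sample, then every deterministic ERM is regularized: place its outputs on the realizable labelings first. Two intermediate models are not covered by our proof. One draws the regularizer from an arbitrary distribution before seeing the data. The other places a penalty on parameters and combines it with a surrogate loss, as the support vector machine does.

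We do not know the smallest dual Helly number of a VC class with no optimal regularizer. It is at least three. Indeed, suppose $\mathrm k_w\le2$ and fix $h_0\in\mathbb C$. Checking pairs of examples shows that the sets $\{x:h(x)\ne h_0(x)\}$ are closed under intersection, so Example 4 applies.

Finally, does every maximum class have a regularizer with $\mathrm k_\prec$ bounded in terms of its VC dimension? By Example 5, this would be a weak form of corner peeling.

## References

- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.
- P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66, 2007.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020. arXiv:2005.11818.
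- J. Chalopin, V. Chepoi, S. Moran and M. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *J. Comput. Syst. Sci.* 127, 2022.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- M. Darnstädt, T. Kiss, H. U. Simon and S. Zilles. Order compression schemes. *Theoret. Comput. Sci.* 620, 2016.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. and Comput.* 82, 1989.
- H. Furstenberg and B. Weiss. Markov processes and Ramsey theory for trees. *Combin. Probab. Comput.* 12, 2003.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
- D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.
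- J. D. Horton. Sets with no empty convex 7-gons. *Canad. Math. Bull.* 26, 1983.
- K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
- J. Nešetřil and V. Rödl. On a probabilistic graph-theoretical method. *Proc. Amer. Math. Soc.* 72, 1978.
- D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
- B. Rubinstein and J. H. Rubinstein. A geometric approach to sample compression. *JMLR* 13, 2012.
- V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.
- [A] Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.
- [B] Stable sample compression and recursive teaching at finite Littlestone dimension. arXiv:2612.25536, 2026.

## Appendix A. Proofs of the upper bounds

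**Proof of Theorem 6.** We use the following theorem of Bousquet et al. (2020). Suppose a consistent learner depends on $S$ only through a subset $\kappa(S)\subseteq S$ of size at most $k$, and that deleting an example outside $\kappa(S)$ never changes $\kappa(S)$. Then for $n>2k$, with probability at least $1-\delta$, its error is less than $\frac2{n-2k}(k\ln4+\ln\frac1\delta)$.

Let $h=\mathrm{ERM}_\prec(S)$. The sample $S$ is unrealizable by $\mathbb C_{\prec h}$, so it contains a hollow star $S_0$ of that class. Then $|S_0|\le\mathrm k_\prec$ and $\mathrm{ERM}_\prec(S_0)=h$. Fix a linear order on finite sets of examples, and let $\kappa(S)$ be the first subset of $S$ that has size at most $\mathrm k_\prec$ and yields $h$. Every $S'$ with $\kappa(S)\subseteq S'\subseteq S$ also yields $h$, and hence $\kappa(S')=\kappa(S)$. The quoted theorem applies. ∎

**Proof of Theorem 7.** Set $\mathrm{Ldim}(\emptyset)=-1$. For a nonempty $F\subseteq\mathbb C$ and a point $x$, choose a label $y(F,x)$ maximizing $\mathrm{Ldim}(F[(x,y)])$. By the definition of the Littlestone dimension, the subclass with the other label has dimension strictly less than $\mathrm{Ldim}(F)$.

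Well-order $\mathcal X$, and let $F_{h,x}$ be the set of concepts that agree with $h$ on all points before $x$. Say that $h$ *deviates* at $x$ if $h(x)\ne y(F_{h,x},x)$. At the first point where two concepts differ, exactly one of them deviates. Declare that one to be larger. This is the lexicographic order on sequences of deviations, so it is a linear order $\prec$.

We check that $\prec$ is a regularizer. Given a realizable $S$, define $h$ by transfinite recursion. At $x$, use the non-deviating label if it is realizable together with $S$ and the labels already chosen, and use the other label if it is not. Realizability is preserved at limit stages because $\mathrm k_w<\infty$. The resulting concept is the least element of $\mathbb C[S]$.

The classes $F_{h,x}$ decrease with $x$, and each deviation lowers their Littlestone dimension. So $h$ deviates at no more than $\mathrm{Ldim}(\mathbb C)$ points. Moreover,
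$$\mathbb C_{\prec h}=\bigcup_{x:\ h\text{ deviates at }x}F_{h,x}[(x,-h(x))].$$
Each term has the form $\mathbb C[S_0]$. If no concept in this term is consistent with $S$, then $S\cup S_0$ has an unrealizable subset of size at most $\mathrm k_w$. The part of this subset that lies in $S$ already excludes the term. Taking the union over the terms gives $\mathrm k_o(\mathbb C_{\prec h})\le\mathrm k_w\cdot\mathrm{Ldim}(\mathbb C)$. ∎

## Appendix B. Omitted proofs of Section 5

### B.1 The VC dimension

**Proof of Lemma 12.** We first show that, for any words $u_1,\dots,u_t$, the vector $(T(u_i,z))_{i\le t}$ takes at most $6t$ values as $z$ varies.

Let $v$ be the longest prefix of $z$ that is a prefix of some $u_i$, and let $I=\{i:u_i\text{ begins with }v\}$. The possible sets $I$ are nonempty and form a laminar family, so there are fewer than $2t$ of them. Let $v^+$ be the longest common prefix of the $u_i$ with $i\in I$.

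For $i\notin I$, the word $u_i$ is a prefix of $v$ or differs from $v$ at some position. In both cases $T(u_i,z)$ is determined by $v^+$. For $i\in I$ there are two possibilities. If $v=v^+$, then $T(u_i,z)$ is $0$ when $u_i=v$, and otherwise is the sign of the letter of $u_i$ that follows $v$. If $v\ne v^+$, then the values for $i\in I$ are all $+1$ or all $-1$. Hence each $I$ gives at most three vectors.

Now take $t$ points $(L,j)$ of a basic class. The values $T(p_L,\overrightarrow z)$ and $T(q_L,\overleftarrow z)$ on their lines form at most $36t^2$ patterns. Such a pattern determines which of the lines contain $z$, and it determines the labels on all the other lines. If two distinct lines contain $z$, then $z$ is determined. If exactly one does, there are at most $t+1$ labelings of the chosen points on that line, because the sets $A_0^L,\dots,A_r^L$ form a laminar family.

So there are at most $36t^2(t+1)$ labelings. For $t=18$ this equals $221616<2^{18}$. ∎

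### B.2 The dual Helly number

Let $Z$ be a set of words of equal length. A *fork* in $Z$ is a pair $(v,a)$, where $v$ is a word and $a$ is a letter, such that

- at least two words $z\in Z$ have $T(v,z)=\operatorname{sign}(a)$, and
- at least two words of $Z$ begin with $va$.

A word $z^*$ of the same length as those in $Z$ *turns away* at the fork if it begins with $ve$ for a letter $e$ with $\operatorname{sign}(e)=-\operatorname{sign}(a)$.

**Lemma 15.**

1. *If $|Z|\ge2^{11}$, then $Z$ has a fork $(v,a)$ such that $v$ is the longest common prefix of two distinct words of $Z$, and at least $2^{-10}|Z|$ words of $Z$ begin with $va$.*
2. *Let $z^*$ turn away at a fork $(v,a)$ in $Z$. Let $u$ be a word with $|u|\le|z^*|$ that is not a prefix of $v$. If $g:Z\cup\{z^*\}\to\{-1,1\}$ agrees with $T(u,\cdot)$ wherever the latter is nonzero, then $g(z^*)=g(z)$ for at least two words $z\in Z$.*

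**Proof.** (1) Put $Z_0=Z$. For $t=1,\dots,5$, let $v_t$ be the longest common prefix of $Z_{t-1}$, and let $e_t$ be a most frequent next letter. Let $Z_t$ consist of the words beginning with $v_te_t$. Then $Z_t\subsetneq Z_{t-1}$ and $|Z_t|\ge4^{-t}|Z|\ge2$.

Three of the letters $e_t$ have the same sign, say those with indices $t_1<t_2<t_3$. Take $(v,a)=(v_{t_3},e_{t_3})$. A word from $Z_{t_1-1}\setminus Z_{t_1}$ and a word from $Z_{t_2-1}\setminus Z_{t_2}$ both have $T(v,z)=\operatorname{sign}(a)$. The other claims follow from the definition of $Z_{t_3}$.

(2) Put $\sigma=\operatorname{sign}(a)$. Suppose first that $u$ and $v$ differ at some position. Then $T(u,\cdot)$ has a common nonzero value on all words beginning with $v$. These include $z^*$ and two words of $Z$.

Otherwise $u$ begins with $ve'$ for some letter $e'$. The two words with $T(v,z)=\sigma$ then have $T(u,z)=\sigma$. If $\operatorname{sign}(e')=\sigma$, then $T(u,z^*)=\sigma$ as well. If $\operatorname{sign}(e')=-\sigma$, then the words beginning with $va$ have $T(u,z)=-\sigma$. In this case $g$ takes each of its two values at least twice on $Z$. ∎

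The next lemma shows that one can turn away at a fork while respecting the sets of a gadget.

**Lemma 16.** *Fix a gadget and a set $Y\subseteq\Omega$ with $|Y|\ge2^{14}$. There are a fork in $Y$ and a word $y^*\in\Omega$ turning away at it such that, for each $j\in\{0,\dots,r\}$, at least two words of $Y$ agree with $y^*$ on membership in $A_j$.*

**Proof.** Let $\iota$ be the embedding of the gadget. A fork in a subset of $Y$ is also a fork in $Y$. We distinguish three cases.

*Case 1: $|Y\setminus A_0|\ge2^{11}$.* Take a fork in $Y\setminus A_0$. Choose $y^*$ turning away at it and ending in $2$ or $-2$. All words of $A_0$ end in $1$, so $y^*\notin A_0$. Thus $y^*$ agrees with every word of $Y\setminus A_0$ on every $A_j$.

*Case 2: $|Y\cap A_j|\ge2^{11}$ for some $j\ge1$.* Take a fork $(v,a)$ in $Y\cap A_j$ as in Lemma 15(1). Since $v$ is the longest common prefix of two distinct words of $A_j$, we have $v=\iota(v')$, where $|v'|<s$ and $v'$ begins with $b_{<j}a_j$. Hence for every letter $e$, some word of $A_j$ begins with $ve$. We may therefore choose $y^*\in A_j$ turning away at the fork. It agrees with every word of $Y\cap A_j$ on all the sets.

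*Case 3: neither of the above.* Then $|Y\cap A_0|>7\cdot2^{11}$, and each set $A_j\cup\{\iota(c_j)\}$ contains at most $2^{11}$ words of $Y$. So there are indices $j_1<\dots<j_7$ and words $y_t\in Y\cap(A_{j_t}\cup\{\iota(c_{j_t})\})$.

Three of the letters $b_{j_1},\dots,b_{j_5}$ have the same sign. Let $j$ be the largest of their three indices, and put $v=\iota(b_{<j})$. For each of the other two indices $j_t$, the word $y_t$ first differs from $v$ just after $\iota(b_{<j_t})$. Therefore $T(v,y_t)=\operatorname{sign}(b_{j_t})=\operatorname{sign}(b_j)$. Also, $y_6$ and $y_7$ begin with $vb_j$. So $(v,b_j)$ is a fork, and $y^*=\iota(c_j)$ turns away at it.

The word $y^*$ lies in $A_0$, as do all seven words $y_t$. It lies in no petal, and each petal contains at most one of the $y_t$. ∎

**Proof of Lemma 13.** We prove the following claim.

> For every $Z\subseteq V$ with $|Z|\ge2^{34}$ there is $z^*\in V$ such that, at each point $x$, we have $h_{z^*}(x)=h_z(x)$ for at least two $z\in Z$.

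The claim implies the lemma. Suppose $S$ is a hollow star with $|S|\ge2^{34}$. For each example of $S$, choose an index whose concept errs on that example and on no other example of $S$. Let $Z$ be the set of these indices. On each example of $S$ only one of the chosen concepts errs, so $h_{z^*}$ is consistent with $S$. This is a contradiction. The domain is finite, so $\mathrm k_w=\mathrm k_o<2^{34}$.

To prove the claim, apply Lemma 15(1) to the forward readings of $Z$. This gives a fork $(v,a)$ and a set $Z'\subseteq Z$, with $|Z'|\ge2^{24}$, whose forward readings begin with $va$. Apply it again to the backward readings of $Z'$. This gives a fork $(w,a')$ and a set $Z''\subseteq Z'$, with $|Z''|\ge2^{14}$, whose backward readings begin with $wa'$.

The letters $a$ and $a'$ lie in the coordinates
$$i=\lfloor|v|/\ell\rfloor+1\qquad\text{and}\qquad i'=m-\lfloor|w|/\ell\rfloor,$$
respectively. The elements of $Z''$ agree in all coordinates before $i$ and in all coordinates after $i'$. Since $|Z''|\ge2$, we have $i\le i'$.

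*Case 1: $i<i'$.* Turning away at $(v,a)$ constrains only the coordinates up to $i$. Turning away at $(w,a')$ constrains only the coordinates from $i'$ on. So there is $z^*\in V$ whose forward reading does the former and whose backward reading does the latter.

Consider a point $(L,j)$, and let $l$ be the free coordinate of $L$. If $p_L$ is not a prefix of $v$, the claim at this point follows from (1) and Lemma 15(2) with $u=p_L$.

If $p_L$ is a prefix of $v$, then $l\le i<i'$, so $q_L$ is longer than $w$. Moreover, $T(p_L,\overrightarrow z)=0$ on $Z'\cup\{z^*\}$. The claim at this point now follows from (1) and Lemma 15(2), applied to the backward readings of $Z'$ with $u=q_L$.

*Case 2: $i=i'$.* Now $Z''$ lies in a single line $L_0$. Identify $Z''$ with a set $Y\subseteq\Omega$. Let $z^*\in L_0$ correspond to the word $y^*$ that Lemma 16 provides for the gadget on $L_0$. That lemma gives the claim at the points $(L_0,j)$.

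Let $L\ne L_0$, and consider $T(p_L,\overrightarrow z)$ as a function of the free coordinate $y$ of $z\in L_0$. There are three possibilities.

- If $p_L$ is a prefix of $p_{L_0}$, the function is identically zero.
- If $p_L$ and $p_{L_0}$ differ at some position, it is a nonzero constant.
- Otherwise $p_L$ begins with $p_{L_0}u$ for some $u\in\Omega$, and the function equals $T(u,y)$ for all $y\ne u$.

The same alternatives hold for $T(q_L,\overleftarrow z)$. The two functions cannot both vanish identically, since $L\ne L_0$. By (1), the label at $(L,j)$ is therefore constant on $L_0$, or it agrees with $T(u,\cdot)$ away from some $u\in\Omega$. In the first case there is nothing to prove. In the second, $u$ is longer than the word of the fork in $Y$, so Lemma 15(2) applies. ∎

### B.3 Choosing the gadgets

**Lemma 17.** *For every $\pi:\Sigma^s\to(0,\infty)$ there is a template with $16\,\pi(B)\le\pi(A_j)$ for all $1\le j\le r$.*

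**Proof.** Given $b_{<j}$, let $c_j$ be a word of least weight in $[b_{<j}]$. Two letters have sign opposite to the $j$th letter of $c_j$. Name them $a_j$ and $b_j$ so that $\pi([b_{<j}a_j])\ge\pi([b_{<j}b_j])$. After $r$ steps, $\pi(A_j)\ge\pi([b])$ for every $j$.

The set $[b]$ has $4^{r+1}$ elements, and each of them weighs at least as much as every $c_j$. Hence $\pi(B)\le r4^{-r-1}\pi([b])\le\pi([b])/16$. ∎

The next statement is a standard Ramsey property of trees; see Furstenberg and Weiss (2003) for stronger results of this kind.

**Lemma 18.** *For all $s$ and $Q$ there is $\ell$ such that, for every coloring of $\Sigma^\ell$ with $Q$ colors, some embedding has $\iota(\Sigma^s)$ monochromatic.*

**Proof.** Ignore for the moment the condition on the last letter. Let $f(t,s)$ be the largest size of a subset of $\Sigma^t$ that contains no embedded copy of $\Sigma^s$. Then $f(t,0)=0$ and $f(0,s)\le1$.

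Split such a subset according to the first letter. None of the four parts contains a copy of $\Sigma^s$, and at least one contains no copy of $\Sigma^{s-1}$. So $f(t,s)\le3f(t-1,s)+f(t-1,s-1)$, and induction gives
$$f(t,s)\le\sum_{i<s}\binom ti3^{t-i}.$$
For large $t$ this is less than $4^t/Q$. Put $\ell=t+1$, and apply the bound to the largest color class among the words ending in $1$. ∎

**Proof of Lemma 14.** Fix $r$. We prove a stronger statement by induction on $d\ge0$.

> For every $Q$ there are basic classes such that, for every weight function $\pi$ and every $Q$-coloring $\chi$ of $V_1\times\dots\times V_d$, some lines $L_1,\dots,L_d$ satisfy (3) and make $\prod_iA_0^{L_i}$ monochromatic.

For $d=0$ the product is a single point and the statement is trivial. Let $d\ge1$, and let $M$ be the number of templates, which depends only on $r$. Take $d-1$ basic classes given by the inductive hypothesis for $QM$ colors, and put $V'=V_1\times\dots\times V_{d-1}$. Choose $\Omega=\Sigma^\ell$ by Lemma 18 for $Q^{|V'|}2^{4^{|V'|}}$ colors. Let $V_d=\Omega^m$, where $m$ will be chosen last.

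Fix $\pi$ and $\chi$ on $V'\times V_d$. Say that a gadget *succeeds* on a line $L\subseteq V_d$ if, once it is placed on $L$, the required conclusion holds with $L_d=L$ and some $L_1,\dots,L_{d-1}$.

*Step 1: on every line, some gadget succeeds.* Define the *type* of $y\in L$ to be the function $\chi(\cdot,y)$ together with the truth values of the inequalities
$$16\,\pi(U\times\{y\})\le\pi(U'\times\{y\}),\qquad U,U'\subseteq V'.$$
By the choice of $\ell$, some embedding $\iota$ has constant type on $\iota(\Sigma^s)$. Fix $y_0\in\iota(\Sigma^s)$.

For each $z\in V'$, let $\theta(z)$ be a template given by Lemma 17 for the weights $\pi(z,\iota(\cdot))$. Apply the inductive hypothesis to the weights $\pi(\cdot,y_0)$ and the coloring $z\mapsto(\chi(z,y_0),\theta(z))$. We obtain lines $L_1,\dots,L_{d-1}$ such that $\theta$ takes a single value $\theta_0$ on $\prod_{i<d}A_0^{L_i}$.

The gadget $(\theta_0,\iota)$ succeeds. Inequality (3) for $i=d$ holds by the choice of $\theta_0$. Inequality (3) for $i<d$ and the monochromatic condition hold when the last component is $y_0$. They extend to all of $\iota(\Sigma^s)$ because the type is constant there.

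*Step 2: counting.* Call the set of successful pairs (line, gadget) the *table* of $(\pi,\chi)$. The table is determined by $\chi$ and by the truth values of the inequalities
$$16\,\pi(U)\le\pi(U'),\qquad U,U'\subseteq V'\times L,\quad L\text{ a line of }V_d .$$
These are $H=m|\Omega|^{m-1}4^{|V'||\Omega|}$ homogeneous linear inequalities in the $N=|V'||\Omega|^m$ values of $\pi$, and $H\ge N$. Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$, so by Sauer's lemma there are at most $(eH/N)^N$ patterns of truth values. There are $Q^N$ colorings. Hence there are at most $(Km)^N$ tables, where $K$ does not depend on $m$.

*Step 3: random gadgets.* Let $G$ be the number of gadgets in $\Omega$. Place a uniformly random gadget on each of the $m|\Omega|^{m-1}$ lines, independently. For a fixed table, Step 1 shows that the probability that no line receives a successful gadget is at most
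$$(1-1/G)^{m|\Omega|^{m-1}}\le\exp\Big(-\frac{mN}{G|V'||\Omega|}\Big).$$
Choose $m$ so large that $m>G|V'||\Omega|\ln(Km)$. By a union bound over the tables, some placement has a successful line for every $(\pi,\chi)$. ∎

## Appendix C. Proofs of the lower bounds

**Proof of Theorem 8.** Let $S=\{e_0,\dots,e_k\}$ be a hollow star of $\mathbb C_{\prec h}$ with $k\ge4$. Its points are distinct, by minimality. Put $g_i=\mathrm{ERM}_\prec(S\setminus\{e_i\})$. Then $g_i\prec h$, so $g_i$ errs on $e_i$, and the $g_i$ are distinct. Number the examples so that $g_0$ is the largest.

Take $f^\star=g_0$, and let $\mathcal P$ be uniform on the points of $e_1,\dots,e_k$. If the sample misses some $e_i$ with $i\ge1$, the output is at most $g_i\prec g_0$. It is then inconsistent with $\{e_1,\dots,e_k\}$, and so has error at least $1/k$.

For $n\le\frac12(k-1)\ln k$, the number $U$ of missed points satisfies $\mathbb EU=k(1-1/k)^n\ge\sqrt k$ and $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $\Pr(U=0)\le1/2$. Hence $\mathcal M_\prec(\frac1{2k},\delta)>\frac12(k-1)\ln k$, and $k$ can be arbitrarily large. ∎

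**Proof of Theorem 9.**

*The class.* For each $r\ge1$, let $\mathbb B_r$ be the product of the $d$ basic classes from Lemma 14. Its domain $\mathcal X_r$ is the disjoint union of their domains, and its concepts are indexed by $V_1\times\dots\times V_d$. By Lemma 12 its VC dimension is at most $17d$. The dimension is at least $d$, since each factor has at least two concepts. A sample that is unrealizable in a product is unrealizable in one factor, so Lemma 13 gives $\mathrm k_w(\mathbb B_r)<2^{34}$.

Fix a base concept in each $\mathbb B_r$, and let $\mathcal X$ be the disjoint union of the sets $\mathcal X_r$. Let $\mathbb C$ consist of the functions that restrict to a member of $\mathbb B_r$ for every $r$, and to the base concept for all but at most one $r$.

A shattered set lies in a single $\mathcal X_r$, so the VC dimension of $\mathbb C$ is between $d$ and $17d$. If an unrealizable set contradicts the base concepts on two different sets $\mathcal X_r$, then two of its examples are already unrealizable. Otherwise its restriction to some $\mathcal X_r$ is unrealizable in $\mathbb B_r$. Hence $\mathrm k_w(\mathbb C)<2^{34}$.

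*Reduction to weights.* Put $R=n/d\ge10^4d^2$ and $r=\lfloor\sqrt R\rfloor\ge100d$. Our distribution will be supported on the finite set $\mathcal X_r$, so only restrictions to $\mathcal X_r$ matter.

A prior on $\mathbb C$ induces positive weights on $\mathbb B_r$. A regularizer on $\mathbb C$ orders the members of $\mathbb B_r$ by their least extensions in $\mathbb C$. In this case give the $t$th member weight $3^{-t}$. The first member of any subset then outweighs all the others together, so it equals the weighted majority vote of that subset.

It therefore suffices to treat learners of types (b) and (c) on $\mathbb B_r$. Divide the weight of each concept equally among its indices, and let $L_1,\dots,L_d$ be the lines given by Lemma 14.

*The distribution.* Define $\lambda$ by $(1-\lambda)^n=\frac1{2r}$. Then $\frac{\ln(2r)}{2n}\le\lambda\le\frac{\ln(2r)}n$, which gives
$$\lambda\ge\frac{\ln R}{4n},\qquad d\lambda\le r\lambda\le\frac1{2d}.$$
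Give mass $\lambda$ to each *petal point* $(L_i,j)$ with $j\ge1$. Give mass $\frac1d-r\lambda\ge\frac1{2d}$ to each *anchor* $(L_i,0)$. Take a target indexed by an element of $\prod_iB^{L_i}$. It labels the anchors $+1$ and the petal points $-1$.

Let $U_i$ be the number of petal points of $L_i$ that are missing from the sample. Then
$$\mathbb EU_i=\frac12,\qquad \mathbb E[U_i(U_i-1)]\le r^2(1-2\lambda)^n\le\frac14 .$$
Since $\mathbf 1[U_i=1]\ge U_i-U_i(U_i-1)$, the count $D=|\{i:U_i=1\}|$ satisfies $\mathbb ED\ge d/4$.

Let $E$ be the event that every anchor is observed and $U_i\le r/2$ for all $i$. By Markov's inequality and a union bound,
$$\Pr(E^c)\le de^{-R/2}+\frac dr\le\frac1{50}.$$

*The error.* Put $Y=\min\{d,\mathrm{er}(\hat h)/\lambda\}$. We claim that, on $E$,
$$\mathbb E[Y\mid S,S']\ge\tfrac{16}{17}D.\tag{4}$$
The output agrees with $S'$ on all observed points. If $S'$ labels some anchor $-1$, the error is at least $\frac1{2d}\ge d\lambda$. If $S'$ labels all observed petal points of some $L_i$ by $+1$, the error is at least $r\lambda/2\ge d\lambda$. In both cases $Y=d$, and (4) holds.

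Otherwise, by (2), the indices consistent with $S'$ form a product $W_1\times\dots\times W_d$ with $W_i\subseteq A_0^{L_i}$. Consider an $i$ with $U_i=1$, and let $(L_i,j)$ be the missing point. If $S'$ labels an observed petal point of $L_i$ by $+1$, the output errs at that point. If it does not, then $W_i=B^{L_i}\cup A_j^{L_i}$. Summing (3) over $z_{-i}\in\prod_{l\ne i}W_l$ shows that the wrong label $+1$ at $(L_i,j)$ then has posterior probability at least $16/17$. A random draw errs there with at least this probability, and the majority vote errs there with certainty.

Thus each $i$ with $U_i=1$ contributes error at least $\lambda$, with conditional probability at least $16/17$. There are at most $d$ such indices, so (4) follows.

Taking expectations,
$$\mathbb EY\ge\frac{16}{17}\Big(\frac14-\frac1{50}\Big)d\ge\frac d5 .$$
Since $Y\le d$, we obtain $\Pr(Y>d/10)\ge1/9$. On this event, $\mathrm{er}(\hat h)>\frac{d\lambda}{10}\ge\frac d{40n}\ln\frac nd$. ∎

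**Proof of Corollary 10.** Bousquet et al. (2020) give an ERM with sample complexity $O\big(\frac{k^3}\varepsilon(\mathrm{vc}\cdot\log k+\log\frac1\delta)\big)$ for every class of VC dimension $\mathrm{vc}$ with $2\le\mathrm k_w\le k$. For $\varepsilon\le1/8$ and $\delta\le1/100$, every learner for our class needs
$$n\ge\frac{c_0}\varepsilon\Big(d+\ln\frac1\delta\Big)\tag{5}$$
examples, where $c_0>0$ is an absolute constant (Blumer et al., 1989; Ehrenfeucht et al., 1989). These two bounds give the formula for $\mathcal M_{\rm prop}$.

The class is countable, so any enumeration of it is a regularizer. The classical ERM bound then gives the upper bound on $\mathcal M_{\rm reg}$.

For the lower bound, suppose a regularized learner succeeds with $n$ examples. If $c$ is small enough, (5) implies $n\ge10^4d^3$ and $n/d\ge\varepsilon^{-1/2}$. Since $\delta<1/9$, Theorem 9 gives
$$\varepsilon\ge\frac d{40n}\ln\frac nd\ge\frac d{80n}\ln\frac1\varepsilon .$$
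Together with (5), this proves the lower bound. ∎
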